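\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\begin{frontmatter}

\title{On the Optimal Worst-Case Convergence Rate of Polynomial Series for Large-Scale and Continuum Backstepping Kernels with Analytic Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast polynomial series can converge to the backstepping kernels of $n+1$ systems, and of continua, of linear hyperbolic PDEs with one actuated component. The power series of these kernels has been stated to converge whenever the parameters are analytic on polydisks of radii larger than one. We show that it can diverge even for entire parameters, and we replace it by an orthogonal polynomial series that converges under weaker assumptions. With space rescaled so that the actuated component has unit speed, we assume that the coupling coefficients and a ratio of the speeds are holomorphic, with uniform bounds, on some ellipse around the spatial interval. In the ensemble variable they need only be measurable. The series then converges geometrically, with explicit constants that do not depend on $n$. The rate depends only on the ellipse and on one index that measures the spatial variation of the speeds. For every ellipse and every value of the index, no polynomial approximation of the control gain has a better geometric rate in the worst case. We also give a condition that restores convergence of the power series when the actuated speed is constant. Finally, we give a least-squares method whose residual bounds the gain error. It attains the optimal rate for $n+1$ systems, and for continua that are also analytic in the ensemble variable.
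\end{abstract}

\end{frontmatter}

\section{Introduction}

Backstepping reduces boundary stabilization of a linear hyperbolic system to the solution of kernel PDEs on a triangle. Such designs are available for $2\times2$ systems \cite{CorVaz13}, for $n+1$ systems \cite{DiMVaz13}, and for continua of hyperbolic PDEs \cite{AllKrs}. The continuum kernels also yield stabilizing gains for large-scale systems \cite{HumBekLS,HumBekNM}. As closed-form kernels are rare, the gain that is implemented is often a truncated expansion. One then needs to know whether the expansion converges, and how many terms a given accuracy requires. In the present paper, we answer both questions for $n+1$ systems and their continuum counterparts with spatially analytic parameters.

Polynomial kernels were obtained by minimizing residuals in \cite{AscAst18}, and by power series in \cite{VazZha23,VazChe23,LinVaz24}, where the last work also uses expansion points other than the origin. The result closest to ours is due to Humaloja and Bekiaris-Liberis \cite[Thm 1]{HumBek}, who adapt the argument of \cite{VazChe23} to continua. It states that, if all parameters are analytic in all variables on polydisks of radii larger than one and the speeds do not vanish on the physical domain, then the kernels are analytic on such polydisks too, so that their power series converge. The analytical derivation of a convergence rate is left as an open problem in \cite[Sect. 7]{HumBek}, and we are not aware of a later solution. In fact, the statement itself needs correction. In Example~1 below, all parameters are entire and the speeds and their sum have no complex zeros, but the power series of the control gain diverges on a part of $[0,1]$.

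Our main contribution is a convergence theorem with weaker hypotheses and an optimal rate (Theorems~\ref{thm:main} and~\ref{thm:opt}). We rescale space so that the actuated speed is one, and we expand the kernels in orthogonal polynomials on the triangle. Analyticity is needed only in the spatial variable, and only on an arbitrarily thin ellipse around $[0,1]$, uniformly over the ensemble. The error after degree $N$ is then at most an explicit constant times $\sqrt{N+1}\,\rho^{-N}$. The number $\rho>1$ is computed from the ellipse and from one index $\kappa$ of the speeds, and it does not depend on the size of the couplings. For every ellipse and every $\kappa$, no larger $\rho$ is valid for the whole class of parameters, whichever polynomials are used. Since no regularity in the ensemble variable is required, the result covers the exact kernels of $n+1$ systems uniformly in $n$, whether or not these systems have a continuum limit.

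We then show that, for a constant actuated speed, one extra inequality on the speeds makes the power series of \cite{HumBek} converge on the physical domain. We also show that a least-squares method attains the rate $\rho$, for $n+1$ systems and for continua that are also analytic in the ensemble variable.

The proofs use several known tools. Successive approximations along characteristics are standard \cite{CorVaz13,DiMVaz13,AllKrs}, and their complexification is the idea of \cite{VazChe23,HumBek}. Complex domains that shrink along an evolution variable come from proofs of the Cauchy--Kovalevskaya theorem \cite{Wal85}. The neighborhoods of a triangle that govern polynomial approximation are known from \cite{Sic62,Bar88}. The new step is a sharp differential inequality that controls how the complex characteristics, for all speeds at once, move across these neighborhoods.

Section~\ref{sec:ker} recalls and normalizes the kernel equations. Section~\ref{sec:ser} contains the counterexample, the convergence theorem, its optimality, and the condition for the power series. Section~\ref{sec:ls} treats the least-squares method, and Section~\ref{sec:conc} concludes. Two lemmas are proved in the appendices.

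\section{Kernel Equations and Their Normalization}\label{sec:ker}

In this section, we state the kernel equations and bring them into the form used in the proofs.

Let $\cT=\{(x,\xi):0\le\xi\le x\le1\}$ and $\cP=\cT\times[0,1]$. The continuum kernels $k(x,\xi,y)$ on $\cP$ and $\bar k(x,\xi)$ on $\cT$ satisfy \cite{AllKrs,HumBek}
\begin{subequations}\label{eq:k}
\begin{align}
\mu(x)\partial_xk-\partial_\xi\big(\lambda(\xi,y)k\big)&=\theta(\xi,y)\bar k+\int_0^1\sigma(\xi,\eta,y)k(x,\xi,\eta)\,d\eta,\\
\mu(x)\partial_x\bar k+\partial_\xi\big(\mu(\xi)\bar k\big)&=\int_0^1W(\xi,y)k(x,\xi,y)\,dy,\\
\big(\lambda(x,y)+\mu(x)\big)k(x,x,y)&=-\theta(x,y),\\
\mu(0)\bar k(x,0)&=\int_0^1q(y)\lambda(0,y)k(x,0,y)\,dy.
\end{align}
\end{subequations}
Throughout, the parameters are real, bounded, Borel functions, and the speeds $\lambda,\mu$ are positive and continuously differentiable in $x$, with bounded derivatives. The gains of the backstepping feedback law are $k(1,\cdot,\cdot)$ and $\bar k(1,\cdot)$.

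The kernel equations of an $n+1$ system \cite[(1), (3)]{HumBek} are a special case of \eqref{eq:k}. To see this, split $[0,1]$ into intervals $I_1,\dots,I_n$ of length $1/n$. For $y\in I_i$ and $\eta\in I_j$, set $\lambda(x,y)=\lambda_i(x)$ and $\sigma(x,\eta,y)=\sigma_{j,i}(x)$, and similarly for $\theta,W,q$. The exact $n+1$ kernels are then $k^i=k(\cdot,\cdot,y)$ for $y\in I_i$, and $k^{n+1}=\bar k$.

We first reduce to $\mu=1$. Let $t_\mu=\int_0^1dz/\mu(z)$ and $\phi(x)=t_\mu^{-1}\int_0^xdz/\mu(z)$. In the variables $\phi(x),\phi(\xi)$, the functions $t_\mu\mu(\xi)k$ and $t_\mu\mu(\xi)\bar k$ solve \eqref{eq:k} with
\begin{equation}\label{eq:norm}
(\mu,\lambda,\theta,W,\sigma,q)\quad\text{replaced by}\quad(1,\ \lambda/\mu,\ t_\mu\theta,\ t_\mu W,\ t_\mu\sigma,\ q).
\end{equation}
If $\mu$ is constant, this changes neither the variables nor the kernels. \emph{Unless stated otherwise, we take $\mu=1$ from now on.}

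We always write $s=x-\xi$, and a pair written as $(s,\xi)$ stands for the point with $x=s+\xi$. Define
\begin{equation}
a=\frac{\lambda}{1+\lambda},\qquad K(s,\xi,y)=\big(1+\lambda(\xi,y)\big)k(x,\xi,y),\qquad \bar K(s,\xi)=\bar k(x,\xi).
\end{equation}
Thus $k=(1-a)K$, and $a$ is the ratio $\lambda/(\lambda+\mu)$ of the original speeds. The first and third equations in \eqref{eq:k} become
\begin{gather}
\partial_sK-a(\xi,y)\partial_\xi K=F,\qquad K(0,\xi,y)=-\theta(\xi,y),\label{eq:K}\\
F=\partial_\xi a(\xi,y)K+F_0,\qquad F_0=\theta(\xi,y)\bar K+\int_0^1\sigma(\xi,\eta,y)\big(1-a(\xi,\eta)\big)K(s,\xi,\eta)\,d\eta.\label{eq:F}
\end{gather}
The second and fourth are together equivalent to
\begin{equation}\label{eq:Kbar}
\bar K(s,\xi)=\int_0^1q(y)a(0,y)K(s,0,y)\,dy+\xi\int_0^1\!\!\int_0^1W(t\xi,y)\big(1-a(t\xi,y)\big)K(s,t\xi,y)\,dy\,dt.
\end{equation}
The characteristic of \eqref{eq:K} that starts at $(s,\xi)$ is
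\begin{equation}\label{eq:Z}
\gamma(t)=\big((1-t)s,Z(t)\big),\qquad \dot Z=s\,a(Z,y),\qquad Z(0)=\xi,\qquad t\in[0,1].
\end{equation}
If it starts in $\cT$, it stays in $\cT$, because $0<a<1$ gives $\xi\le Z(t)\le\xi+ts$. Integration along it yields
\begin{equation}\label{eq:Kint}
K(s,\xi,y)=-\theta(Z(1),y)+s\int_0^1F(\gamma(t),y)\,dt.
\end{equation}
By a solution of \eqref{eq:k} we mean a bounded Borel solution of \eqref{eq:Kbar}, \eqref{eq:Kint}. Every bounded solution of the differential equations that is $C^1$ in $(x,\xi)$ is of this kind.

\section{Convergence of Series Representations of the Kernels}\label{sec:ser}

In this section, we show that the power series may diverge, construct a series that converges, and prove that its rate cannot be improved. We then return to the power series.

\subsection{Divergence of the Power Series Representation}

The series considered in \cite{HumBek} are the Taylor series at the origin, in the original variables,
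\begin{equation}\label{eq:ps}
k(x,\xi,y)=\sum_{\ell=0}^\infty\sum_{i=0}^\infty k_{i\ell}(x,\xi)y^\ell,\qquad \bar k(x,\xi)=\sum_{i=0}^\infty\bar k_i(x,\xi),
\end{equation}
where $k_{i\ell}$ and $\bar k_i$ are homogeneous polynomials of degree $i$.

\medskip
\noindent\textbf{Example 1.} In the original variables, take
\[
\lambda(x,y)=\mu(x)=\ee^{-4x},\qquad\theta(x,y)=-\ee^{-4x},\qquad\sigma=W=q=0.
\]
These parameters satisfy all hypotheses of \cite[Thm 1]{HumBek}. The solution of \eqref{eq:k} is
\begin{equation}
k(x,\xi,y)=\frac{\ee^{4\xi}}{\ee^{4x}+\ee^{4\xi}}=\frac1{1+\ee^{4(x-\xi)}},\qquad\bar k=0.
\end{equation}
Indeed, both $\mu(x)\partial_xk$ and $\partial_\xi(\lambda k)$ equal $-4\ee^{4\xi}/(\ee^{4x}+\ee^{4\xi})^2$, and $k(x,x,y)=1/2$. The series \eqref{eq:ps} is the Taylor series of $1/(1+\ee^{4s})$ in $s$, whose radius of convergence is $\pi/4$. Hence it diverges at every point of $\cP$ with $x-\xi>\pi/4$. In particular, the series for the gain diverges for $0\le\xi<1-\pi/4$.
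\medskip

It is noted in \cite[Sect. 3.2]{HumBek} that $\theta/(\lambda+\mu)$ may fail to be analytic, but in Example~1 this quotient is constant. The obstruction lies in the characteristics. The one through $(x,\xi)$ meets the diagonal at a point $z$ with $2\ee^{4z}=\ee^{4x}+\ee^{4\xi}$, and there is no such point when $x-\xi=\pm\mathrm{i}\pi/4$. Successive approximations can be complexified on a domain that the complex characteristics do not leave, and a polydisk need not be such a domain.

\subsection{Convergence of an Orthogonal Series Representation}

We measure the distance of complex points from $[0,1]$ and from $\cT$ by
\begin{equation}
d(z)=|z|+|1-z|-1,\qquad D=|\xi|+|x-\xi|+|1-x|-1.
\end{equation}
Both functions are convex and nonnegative, and they vanish exactly on $[0,1]$ and on $\cT$, respectively. By the triangle inequality,
\begin{equation}\label{eq:tri}
d(\xi)\le D,\qquad d(s)\le D,\qquad |z|\le1+d(z)/2.
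\end{equation}
For $\delta>0$, let
\begin{equation}
\cE_\delta=\{d<\delta\}\subset\mathbb C,\qquad\cT_\delta=\{D<\delta\}\subset\mathbb C^2,\qquad\varrho(\delta)=1+\delta+\sqrt{\delta(2+\delta)}.
\end{equation}
The set $\cE_\delta$ is the Bernstein ellipse of $[0,1]$ with parameter $\varrho(\delta)$. It meets the real line in $(-\delta/2,1+\delta/2)$.

We call the parameters \emph{admissible} on a convex open set $\Omega\subset\mathbb C$ containing $[0,1]$ if $a,\theta,W,\sigma$ extend to Borel functions that are holomorphic on $\Omega$ in their first argument $z$, and there are constants $\alpha,M>0$ and $Q\ge1$ such that
\begin{equation}\label{eq:bounds}
|a|\le\alpha,\qquad|\partial_za|,\ |\theta|,\ |W|,\ |\sigma|\le M,\qquad|q|\le Q
\end{equation}
for all $z\in\Omega$ and $y,\eta\in[0,1]$. Let $T_m$ be the Chebyshev polynomials. For $\kappa=m+t$, with $m\ge0$ an integer and $0\le t<1$, put
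\begin{equation}
P_\kappa=(1-t)T_m+tT_{m+1},\qquad g_\kappa(u)=P_\kappa(1+u)-1.
\end{equation}
The polynomial $g_\kappa$ vanishes at $0$ and is nondecreasing and convex on $[0,\infty)$. For $\kappa\le1$ it is $g_\kappa(u)=\kappa u$.

\begin{assumption}\label{ass:x}
The parameters are admissible on $\cE_\delta$ for some $\delta>0$, and $\kappa\ge0$ is such that
\begin{equation}\label{eq:kappa}
d\big(a(z,y)\big)\le g_\kappa\big(d(z)\big),\qquad z\in\cE_\delta,\quad y\in[0,1].
\end{equation}
\end{assumption}

If $a$ does not depend on $z$, one can take $\kappa=0$. In general, \eqref{eq:kappa} only serves to define the index $\kappa$ and is no restriction, as the next lemma shows.

\begin{lemma}\label{lem:kappa}
If the parameters are admissible on $\cE_\delta$, then \eqref{eq:kappa} holds for every integer $\kappa\ge\arcosh(1+2\alpha)/\arcosh(1+\delta)$.
\end{lemma}
\begin{proof}
The Green function $G=\arcosh(1+d)$ of $\mathbb C\setminus[0,1]$ is continuous and subharmonic on $\mathbb C$, harmonic off $[0,1]$, and zero on $[0,1]$. For fixed $y$, the function $G(a(z,y))-\kappa G(z)$ is therefore subharmonic on $\cE_\delta\setminus[0,1]$. It vanishes on $[0,1]$, where $0<a<1$. Its upper limits on $\partial\cE_\delta$ are nonpositive, because $d(a)\le2\alpha$. By the maximum principle, $G(a(z,y))\le\kappa G(z)$. Applying $\cosh$ gives \eqref{eq:kappa}.
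\end{proof}

We now define the rate. Let $\Delta$ be the solution of
\begin{equation}\label{eq:Delta}
\dot\Delta(t)=-g_\kappa\big(\Delta(t)\big),\qquad\Delta(0)=\delta.
\end{equation}
It is positive and nonincreasing on $[0,\infty)$. Hence there are unique $\eps\in(0,\delta]$ and $\rho=\rho(\delta,\kappa)>1$ with
\begin{equation}\label{eq:rho}
\eps=\Delta(1+\eps/2),\qquad\rho=\varrho(\eps).
\end{equation}
The following assumption is needed only when the kernel is to be expanded in $y$ as well.

\begin{assumption}\label{ass:y}
For some $\delta_y>0$ and $0\le h<\eps$, the functions $a(z,y)$, $\theta(z,y)$, and $\sigma(z,\eta,y)$, for each $\eta\in[0,1]$, are holomorphic in $(z,y)\in\cE_\delta\times\cE_{\delta_y}$. On this set they satisfy their bounds in \eqref{eq:bounds}, and $d(a(z,y))\le g_\kappa(d(z))+h$.
\end{assumption}

Finally, consider $L^2(\cT)$ with the weight $(\xi(x-\xi)(1-x))^{-1/2}$. Let $\Pi_j$ be the orthogonal projection onto those polynomials of total degree at most $j$ that are orthogonal to all polynomials of degree less than $j$. We apply $\Pi_j$ to $k$ for each fixed $y$. Set
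\begin{equation}\label{eq:C0}
\beta=(1+\alpha)M,\qquad C_0(r)=2\beta Q\exp\big(\beta(\alpha+5+2Q)r\big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu=1$, let Assumption~\ref{ass:x} hold, and let $\eps,\rho$ be given by \eqref{eq:rho}. Then \eqref{eq:k} has a unique solution, and the following hold.
\begin{enumerate}
\item[(i)] The kernels $\bar k$ and $k(\cdot,\cdot,y)$, $y\in[0,1]$, extend holomorphically to $\cO=\{D<\Delta(|s|)\}$, which contains $\cT_\eps$. They are bounded there by $C_0=C_0(1+\delta/2)$.
\item[(ii)] The series $\sum_j\Pi_jk$ and $\sum_j\Pi_j\bar k$ converge absolutely and uniformly to $k$ and $\bar k$. For every $N\ge0$,
\begin{equation}\label{eq:rate}
\sup_{\cP}\Big|k-\sum_{j=0}^N\Pi_jk\Big|\le\frac{2C_0}{(1-\rho^{-1})^3}\sqrt{4N+5}\;\rho^{-N-1},
\end{equation}
and the same bound holds for $\bar k$.
\item[(iii)] If Assumption~\ref{ass:y} also holds, then $k$ extends to a bounded holomorphic function on $\cT_{\eps'}\times\cE_{\delta_y}$, for some $\eps'>0$ that depends only on $\delta,\kappa,h$.
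\end{enumerate}
\end{theorem}

The proof uses two lemmas. For parameters admissible on $\Omega$, let $\cO\subset\mathbb C^2$ be a bounded open set that contains $\cT$ and on which $\xi\in\Omega$. We call $\cO$ \emph{invariant} if, for all $(s,\xi)\in\cO$ and $y\in[0,1]$, the complex solution of \eqref{eq:Z} exists on $[0,1]$ and
\begin{equation}\label{eq:inv}
(s,t\xi)\in\cO,\qquad\gamma(t)\in\cO,\qquad t\in[0,1].
\end{equation}

\begin{lemma}\label{lem:inv}
Let the parameters be admissible on $\Omega$, and let $\cO$ be an invariant set on which $|s|,|\xi|\le r$.
\begin{enumerate}
\item[(i)] The equations \eqref{eq:k} have a unique solution. For each $y\in[0,1]$, it satisfies \eqref{eq:k} classically and extends holomorphically to $\cO$, where $|k|,|\bar k|\le C_0(r)$.
\item[(ii)] Suppose also that $a$, $\theta$, and $\sigma(\cdot,\eta,\cdot)$, $\eta\in[0,1]$, are holomorphic and satisfy their bounds in \eqref{eq:bounds} on $\Omega\times\cY$, where $\cY\supset[0,1]$ is open. Let $\cO'\subset\cO$ be an open set such that, for all $y\in\cY$, the characteristics starting in $\cO'$ exist on $[0,1]$ and stay in $\cO$. Then $k$ extends holomorphically to $\cO'\times\cY$, with a bound that depends only on $\alpha,M,Q,r$.
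\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exp}
If $f$ is holomorphic on $\cT_\eps$ for some $\eps>0$ and $|f|\le C$ there, then $f=\sum_j\Pi_jf$ on $\cT$ and
\begin{equation}\label{eq:Pij}
\max_{\cT}|\Pi_jf|\le\frac{2C}{1-\varrho(\eps)^{-1}}\sqrt{4j+1}\;\varrho(\eps)^{-j},\qquad j\ge0.
\end{equation}
\end{lemma}

The lemmas are proved in \ref{app:inv} and \ref{app:exp}. Lemma~\ref{lem:exp} is a version, with explicit constants, of the Bernstein--Walsh--Siciak theorem for a triangle \cite{Sic62,Bar88}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:tri}, on $\cO$ we have $\xi\in\cE_\delta$ and $|s|,|\xi|\le1+\delta/2$. If $D<\eps$, then $|s|\le1+\eps/2$, so $\Delta(|s|)\ge\eps>D$. Thus $\cT_\eps\subset\cO$.

We claim that $\cO$ is invariant. Replacing $(s,\xi)$ by $(s,t\xi)$ decreases $|\xi|$ by $(1-t)|\xi|$ and increases $|1-x|$ by at most the same amount. So $D$ does not increase, which gives the first inclusion in \eqref{eq:inv}.

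For the second inclusion we treat two cases together: $y\in[0,1]$ with $h=0$, and $y\in\cE_{\delta_y}$ with $h$ as in Assumption~\ref{ass:y}. Let the characteristic start in
\[
\cO_h=\{D+h|s|<\Delta(|s|)\}\subset\cO.
\]
The value of $D$ at $\gamma(t)$ is
\[
D(t)=|Z(t)|+(1-t)|s|+|1-(1-t)s-Z(t)|-1.
\]
The quantities inside the first and the last modulus have derivatives $sa$ and $s(1-a)$. Hence, as long as $Z(t)\in\cE_\delta$, the function $D(t)$ is Lipschitz and, for almost every $t$,
\begin{equation}\label{eq:key}
\dot D(t)\le|s|\big(|a|+|1-a|-1\big)=|s|\,d\big(a(Z(t),y)\big)\le|s|\big(g_\kappa(D(t))+h\big).
\end{equation}
The last step uses $d(Z(t))\le D(t)$ and the monotonicity of $g_\kappa$. Put
\[
m(t)=\Delta\big((1-t)|s|\big)-D(t)-h(1-t)|s|,
\]
so that $m(0)>0$. By \eqref{eq:Delta} and \eqref{eq:key},
\[
\dot m(t)\ge|s|\Big(g_\kappa\big(\Delta((1-t)|s|)\big)-g_\kappa\big(D(t)\big)\Big),
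\]
and the right-hand side is nonnegative while $m(t)>0$. Therefore $m(t)\ge m(0)$ on the whole interval of existence. In particular, $d(Z(t))\le\delta-m(0)$, so $Z$ stays in a compact subset of $\cE_\delta$ and exists on $[0,1]$. Moreover, $\gamma(t)\in\cO_h$. For $h=0$, this proves the claim.

Part (i) now follows from Lemma~\ref{lem:inv}(i). For (ii), we apply Lemma~\ref{lem:exp} and sum \eqref{eq:Pij} over $j=N+i$, $i\ge1$. Since $\sqrt{4j+1}\le i\sqrt{4N+5}$ and $\sum_{i\ge1}i\rho^{-i}=\rho^{-1}(1-\rho^{-1})^{-2}$, we obtain \eqref{eq:rate}.

For (iii), choose $\eps'>0$ with $\eps'+h(1+\eps'/2)\le\eps$, which is possible because $h<\eps$. On $\cT_{\eps'}$ we have $D+h|s|<\eps\le\Delta(|s|)$, so $\cT_{\eps'}\subset\cO_h$. Lemma~\ref{lem:inv}(ii) with $\cO'=\cO_h$ and $\cY=\cE_{\delta_y}$ completes the proof.
\end{proof}

In the original variables, we obtain the following statement. Its hypotheses are implied by those of \cite[Thm 1]{HumBek}.

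\begin{corollary}\label{cor:orig}
Let $\mu>0$, $\lambda>0$, $\theta$, $W$, $\sigma$ be real-analytic in all their arguments on their closed domains, with $\mu$ not necessarily constant, and let $q$ be bounded and Borel. Then $k$ and $\bar k$ are real-analytic on the closed sets $\cP$ and $\cT$. The series $\sum_j\Pi_jk$ and $\sum_j\Pi_j\bar k$, formed in the original variables, converge to them uniformly and geometrically.
\end{corollary}
\begin{proof}
The map $\phi$ is a real-analytic diffeomorphism of $[0,1]$, so the normalized functions $a,\theta,W,\sigma$ are real-analytic. Choose $\delta$ so small that they are holomorphic near the closure of $\cE_\delta$ in each argument, jointly. By Lemma~\ref{lem:kappa}, Assumption~\ref{ass:x} holds for some $\kappa$, and this fixes $\eps$. By uniform continuity of $d(a(z,y))$, Assumption~\ref{ass:y} holds with $h=\eps/2$ once $\delta_y$ is small. Theorem~\ref{thm:main} shows that the normalized kernels are holomorphic near $\cP$ and $\cT$, and hence so are the original ones. The sets $\cT_{\eps_0}$ shrink to $\cT$ as $\eps_0\to0$. Thus Lemma~\ref{lem:exp} applies to the original kernels for some $\eps_0>0$, uniformly in $y$.
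\end{proof}

\begin{remark}
For $\kappa\le1$, the first equation in \eqref{eq:rho} reads $\eps\,\ee^{\kappa(1+\eps/2)}=\delta$. For $\kappa=0$ we get $\rho=\varrho(\delta)$, which is the classical rate for functions of one variable holomorphic on $\cE_\delta$. For example, $\delta=1/4$ gives $\rho=2$ when $\kappa=0$, and $\rho\approx1.52$ when $\kappa=1$. For any $\kappa$, convexity of $g_\kappa$ gives $\eps\ge\delta\exp\big(-(1+\delta/2)g_\kappa(\delta)/\delta\big)$. Only $\delta,\kappa,\alpha,M,Q$ enter \eqref{eq:rate}, so the bound is the same for all $n+1$ systems that share these constants.
\end{remark}

\begin{remark}
Let $\kappa=0$, and let $\theta,W,\sigma$ be polynomials in $x$ of degree at most $m$. Then Theorem~\ref{thm:main} applies for every $\delta\ge1$, with $\log C_0=O(\delta^{m+1})$. Taking $\delta=N^{1/(m+1)}$ in \eqref{eq:rate} bounds the error by $\exp\big(-\frac{N\log N}{m+1}+O(N)\big)$. The example in \cite[Sect. 6]{HumBek} is of this type, with $m=4$.
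\end{remark}

\subsection{Optimality of the Convergence Rate}

For $\kappa>0$, the rate $\rho$ is smaller than the rate $\varrho(\delta)$ at which the parameters can be approximated. The next theorem shows that exactly this loss occurs, already for the gain of a $2\times2$ system and in the $L^2$ norm.

\begin{theorem}\label{thm:opt}
Let $\delta>0$, $\kappa\ge0$, and $\rho'>\rho(\delta,\kappa)$. There are parameters independent of $y$, with $\mu=1$ and $\sigma=W=q=0$, that satisfy Assumption~\ref{ass:x} with these $\delta,\kappa$ and for which
\begin{equation}\label{eq:lower}
\limsup_{N\to\infty}\ (\rho')^N\inf_{\deg p\le N}\|k(1,\cdot)-p\|_{L^2(0,1)}=\infty.
\end{equation}
\end{theorem}
\begin{proof}
We first construct the speed. For $0\le\nu<1$, define
\[
a_0(z)=\tfrac12\big(1-P_\kappa(1-2z)\big),\qquad a_\nu=(1-\nu)a_0+\nu/2.
\]
If $1-2z=\cos\varphi$, then $1+d(z)=|\sin(\varphi/2)|^2+|\cos(\varphi/2)|^2=\cosh(\operatorname{Im}\varphi)$. Hence, for integer $\kappa$, we have $d(a_0(z))=g_\kappa(d(z))$ on $\mathbb C$. By convexity of $d$, every $a_\nu$ satisfies \eqref{eq:kappa}, also for noninteger $\kappa$. In particular, $a_0$ maps $[0,1]$ into itself. Furthermore,
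\begin{equation}\label{eq:neg}
a_0(-u/2)=-g_\kappa(u)/2,\qquad u\ge0.
\end{equation}
So, for $\nu>0$, we have $a_\nu>0$ on $[0,1]$ and $a_\nu<1$ on $(-\infty,1]$. Thus $\lambda=a_\nu/(1-a_\nu)$ is a positive speed on $[0,1]$.

Let $\Phi^\nu_t$ be the real flow of $\dot z=a_\nu(z)$, and put $Y_\nu(\xi)=\Phi^\nu_{1-\xi}(\xi)$. This function is real-analytic wherever it is defined. The identity $a_\nu(\Phi^\nu_t(\xi))=a_\nu(\xi)\partial_\xi\Phi^\nu_t(\xi)$ gives
\begin{equation}\label{eq:Y}
Y_\nu'(\xi)=\big(1-a_\nu(\xi)\big)\,\partial_\xi\Phi^\nu_t(\xi)\big|_{t=1-\xi}.
\end{equation}
This is positive for $\xi<0$, and for all $\xi\le1$ if $\nu>0$. By \eqref{eq:Delta}, \eqref{eq:rho}, and \eqref{eq:neg},
\[
\Phi^0_t(-\eps/2)=-\tfrac12\Delta(1+\eps/2-t),\qquad0\le t\le1+\eps/2.
\]
Hence $Y_0(-\eps/2)=-\delta/2$.

Choose $\eps_1>\eps$ so close to $\eps$ that $\varrho(\eps_1)<\rho'$ and that $Y_0$ is defined on $[\xi_1,-\eps/2]$, where $\xi_1=-\eps_1/2$. Then $Y_0(\xi_1)<-\delta/2$. By continuous dependence, we can fix $\nu>0$ such that $z_1=Y_\nu(\xi_1)$ is defined and $z_1<-\delta/2$. For $\xi\in[\xi_1,1]$ and $0\le t\le1-\xi$, the trajectory $\Phi_t^\nu(\xi)$ lies between $\Phi_t^\nu(\xi_1)$ and $\xi+t$. Therefore $Y_\nu$ is defined, and strictly increasing, on all of $[\xi_1,1]$.

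Take $\theta(z)=1/(z-z_1)$. Its pole lies outside the closure of $\cE_\delta$, so Assumption~\ref{ass:x} holds. Here $\bar K=0$, and \eqref{eq:K} reduces to $\partial_sK=\partial_\xi(a_\nu K)$ with $K(0,\xi)=-\theta(\xi)$. The solution is $K=-\theta(\Phi_s^\nu(\xi))\,\partial_\xi\Phi^\nu_s(\xi)$. By \eqref{eq:Y},
\begin{equation}
k(1,\xi)=-\frac{Y_\nu'(\xi)}{Y_\nu(\xi)-z_1}.
\end{equation}
The gain thus continues analytically along $(\xi_1,1]$ and is unbounded as $\xi\downarrow\xi_1$.

Suppose that \eqref{eq:lower} fails. Then the coefficients of $k(1,\cdot)$ in the orthonormal Legendre basis of $L^2(0,1)$ are $O((\rho')^{-j})$. The basis functions are bounded by $\sqrt{2j+1}$, so the partial sums converge uniformly with error $O((\rho'')^{-N})$, for any $\rho''\in(\varrho(\eps_1),\rho')$. By Bernstein's theorem, a function with such polynomial approximations is holomorphic in the Bernstein ellipse with parameter $\rho''$ \cite[Thm 8.3]{Tre13}. That ellipse contains $[\xi_1,1]$, which is a contradiction.
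\end{proof}

Theorem~\ref{thm:opt} concerns the base $\rho$, in the worst case over the class, for polynomials in the normalized variable. We make no optimality claim for the prefactor in \eqref{eq:rate}, and an individual kernel may converge faster.

\subsection{On Conditions for Convergence of the Power Series}

Lemma~\ref{lem:inv}, applied to a different invariant set, gives a corrected form of \cite[Thm 1]{HumBek}.

\begin{proposition}\label{prop:ps}
Let $\mu$ be constant, let all parameters be holomorphic on polydisks centered at the origin with radii larger than one, and let
\begin{equation}\label{eq:re}
\operatorname{Re}\lambda(z,y)\ge-\mu/2\qquad\text{for all complex }|z|\le1,\ |y|\le1.
\end{equation}
Then there are $R,R_y>1$ such that $a,\theta,W,\sigma$ are holomorphic near the closed polydisks with radius $R$ in $z$ and radius $R_y$ in $y,\eta$, and
\begin{equation}
R_*=\min_{0\le r\le R}\Big(r+\int_r^R\frac{du}{A(u)}\Big)>1,\qquad\text{where}\quad A(u)=\max_{|z|\le u,\ |y|\le R_y}|a(z,y)|.
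\end{equation}
For any such $R,R_y$ there is a constant $C$ such that $|k_{i\ell}|\le CR_*^{-i}R_y^{-\ell}$ and $|\bar k_i|\le CR_*^{-i}$ on $\cT$. The series \eqref{eq:ps} converge to the kernels uniformly on $\cP$.
\end{proposition}
\begin{proof}
Condition \eqref{eq:re} implies that $\lambda+\mu\neq0$ and $|a|\le1$ on the closed unit bidisk. Fix $R>1$ such that $a,\theta,W,\sigma$ are holomorphic near the closed polydisks of radius $R$. For $R_y=1$ we have $A\le1$ on $[0,1]$, and hence $R_*>1$. The function $A$ is continuous in $(u,R_y)$ and satisfies $A\ge a(0,0)>0$. So $R_*>1$ also for some $R_y>1$.

Let $\psi(r)=\int_r^Rdu/A(u)$ and $\cO=\{|\xi|<R,\ |s|<\psi(|\xi|)\}$. This set contains $\{|s|+|\xi|<R_*\}$, and hence $\cT$. The first inclusion in \eqref{eq:inv} holds because $\psi$ decreases. For $|y|<R_y$ we have $\frac{d}{dt}|Z|\le|s|A(|Z|)$ almost everywhere. Thus $\psi(|Z(t)|)-(1-t)|s|$ is nondecreasing. It is positive at $t=0$, so $|Z|$ stays away from $R$ and $\gamma(t)\in\cO$ on $[0,1]$.

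By Lemma~\ref{lem:inv}, the kernels are bounded and holomorphic on $\cO\times\{|y|<R_y\}$. For $(x,\xi)\in\cT$, the function $(t,y)\mapsto k(tx,t\xi,y)$ is therefore bounded and holomorphic for $|t|<R_*$, $|y|<R_y$. Its Taylor coefficients are $k_{i\ell}(x,\xi)$, so Cauchy's estimates give the claim. The argument for $\bar k$ is the same.
\end{proof}

\begin{remark}
When \eqref{eq:ps} diverges, the kernels can still be recovered from their Taylor coefficients by the classical method of summation through a conformal map. Let Assumption~\ref{ass:x} hold, and let $k_i(x,\xi,y)$ be the homogeneous Taylor term of degree $i$ in $(x,\xi)$. For $(x,\xi)\in\cT$, the value of $D$ at $(tx,t\xi)$ is $d(tx)\le d(t)$. So $t\mapsto k(tx,t\xi,y)$ is holomorphic and bounded by $C_0$ on $\cE_\eps$. Let $\chi$ map the unit disk conformally onto $\cE_\eps$, with $\chi(0)=0$ and $\chi(r)=1$ for some $r\in(0,1)$. Let $c_{N,i}$ be the value at $r$ of the Taylor polynomial of degree $N$ of $\chi^i$. Cauchy's estimates for $w\mapsto k(\chi(w)x,\chi(w)\xi,y)$ give
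\[
\sup_{\cP}\Big|k-\sum_{i=0}^Nc_{N,i}k_i\Big|\le\frac{C_0\,r^{N+1}}{1-r}.
\]
\end{remark}

\section{Computation of Approximate Kernels by Least Squares}\label{sec:ls}

In this section, we show that the rate $\rho$ can be attained without knowing the kernels. Algorithm~1 of \cite{HumBek} minimizes the Taylor coefficients of the residuals. We instead minimize the residuals on the physical domain, in the spirit of \cite{AscAst18}. All integrals are assumed to be evaluated exactly.

\subsection{Residual Bound and Convergence Rate}

Fix a degree $N$ and a finite-dimensional space $S\subset L^\infty(0,1)$ of real functions of $y$. A \emph{trial pair} $(p,\bar p)$ consists of two real polynomials of total degree at most $N$ in $(x,\xi)$, where the coefficients of $p$ belong to $S$. Let $\cR_1,\dots,\cR_4$ be the left-hand sides minus the right-hand sides of the four equations in \eqref{eq:k}, with $(p,\bar p)$ in place of $(k,\bar k)$. The method minimizes
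\begin{equation}
J(p,\bar p)^2=\|\cR_1\|^2_{L^2(\cP)}+\|\cR_2\|^2_{L^2(\cT)}+\|\cR_3\|^2_{L^2((0,1)^2)}+\|\cR_4\|^2_{L^2(0,1)}
\end{equation}
over all trial pairs. This is a linear least-squares problem with $(\dim S+1)(N+1)(N+2)/2$ unknowns. We denote the minimum of $J$ by $J_N$, and we put
\begin{equation}
\Lambda=\sup_{[0,1]^2}\lambda,\qquad b=2+2Q^2\Lambda,\qquad c=1+M\big((1+\Lambda)^2+3+\sqrt b\big).
\end{equation}

\begin{theorem}\label{thm:ls}
Let $\mu=1$ and let Assumption~\ref{ass:x} hold. The minimizer of $J$ is unique. For every trial pair, the errors $e=p-k$ and $\bar e=\bar p-\bar k$ satisfy
\begin{equation}\label{eq:post}
\int_0^x\Big(\|e(x,\xi,\cdot)\|^2_{L^2(0,1)}+\bar e(x,\xi)^2\Big)d\xi\le b\,\ee^{c}J(p,\bar p)^2,\qquad x\in[0,1].
\end{equation}
For $x=1$, this bounds the error in the gains. Moreover:
\begin{enumerate}
\item[(i)] If $k(x,\xi,\cdot)\in S$ for all $(x,\xi)\in\cT$, then $J_N\le C(N+1)^{5/2}\rho^{-N}$.
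\item[(ii)] If Assumption~\ref{ass:y} holds and $S$ consists of the polynomials of degree at most $N_y$, then
\[
J_N\le C\big((N+1)^{5/2}\rho^{-N}+\varrho(\delta_y)^{-N_y}\big).
\]
\end{enumerate}
The constant $C$ depends only on $\delta,\kappa,\alpha,M,Q,\Lambda$ and, in (ii), on $\delta_y,h$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(i), the errors have bounded first derivatives in $(x,\xi)$. Write $\|\cdot\|$ for the $L^2$ norm in $y$, and let $V(x)=\int_0^x(b\|e\|^2+\bar e^2)\,d\xi$. The error equations and the identity $2e\,\partial_\xi(\lambda e)=\partial_\xi(\lambda e^2)+e^2\partial_\xi\lambda$ give
\begin{align*}
V'(x)={}&b\int_0^1(1+\lambda(x,y))e(x,x,y)^2dy-b\int_0^1\lambda(0,y)e(x,0,y)^2dy+\bar e(x,0)^2\\
&+b\int_0^x\!\!\int_0^1\Big[e^2\partial_\xi\lambda+2e\Big(\theta\bar e+\int_0^1\sigma(\xi,\eta,y)e(x,\xi,\eta)\,d\eta+\cR_1\Big)\Big]dy\,d\xi\\
&+2\int_0^x\bar e\Big(\int_0^1We\,dy+\cR_2\Big)d\xi.
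\end{align*}
Since $(1+\lambda)e(x,x,y)=\cR_3$, the first term is at most $b\|\cR_3\|^2$. The Cauchy--Schwarz inequality gives
\[
\bar e(x,0)^2\le2\cR_4^2+2Q^2\Lambda\int_0^1\lambda(0,y)e(x,0,y)^2dy,
\]
so the second and third terms together are at most $b\cR_4^2$. In the remaining terms we use $|\partial_\xi\lambda|\le M(1+\Lambda)^2$, the inequality $2b\|e\|\,|\bar e|\le\sqrt b\,(b\|e\|^2+\bar e^2)$, and Young's inequality. The result is
\[
V'(x)\le cV(x)+b\Big(\int_0^x\big(\|\cR_1\|^2+\cR_2^2\big)d\xi+\|\cR_3\|^2+\cR_4^2\Big).
\]
As $V(0)=0$, Gronwall's inequality gives \eqref{eq:post}. The same computation applies to the difference of two trial pairs and shows that pairs with equal residuals coincide. Hence $J^2$ is a strictly convex quadratic function and has a unique minimizer.

To bound $J_N$, note that $J(p,\bar p)$ is at most a constant, depending on $M,Q,\Lambda$, times the supremum of the errors and of their first derivatives in $(x,\xi)$. We use Wilhelmsen's Markov inequality \cite{Wil74}: a real polynomial $f$ of degree at most $j$ on a convex body of minimal width $w$ satisfies $\max|\nabla f|\le4j^2w^{-1}\max|f|$. For $\cT$, we have $w=1/\sqrt2$.

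In case (i), the partial sums $p=\sum_{j\le N}\Pi_jk$ and $\bar p=\sum_{j\le N}\Pi_j\bar k$ form a trial pair. By \eqref{eq:Pij} and the Markov inequality, the series can be differentiated term by term. The errors and their first derivatives are at most
\[
C\sum_{j>N}j^{5/2}\rho^{-j}\le C(N+1)^{5/2}\rho^{-N}.
\]

In case (ii), Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:exp} show that, for $(x,\xi)\in\cT$, the function $\Pi_jk(x,\xi,\cdot)$ is holomorphic on $\cE_{\delta_y}$ and bounded there by $B_j=C\sqrt{4j+1}\,\varrho(\eps')^{-j}$. In the sum defining $p$, replace each term by its Chebyshev series in $y$, truncated at degree $N_y$. This gives a trial pair. The $j$th term changes by a polynomial of degree at most $j$ in $(x,\xi)$. By \cite[Thm 8.2]{Tre13}, the change is bounded on $\cP$ by $2B_j\varrho(\delta_y)^{-N_y}/(\varrho(\delta_y)-1)$. Since $\sum_j(1+j^2)B_j<\infty$, the Markov inequality bounds the total change in $p$ and its first derivatives by $C\varrho(\delta_y)^{-N_y}$.
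\end{proof}

\subsection{On Complexity and Order Reduction in the Ensemble Variable}

Formula \eqref{eq:rep} in \ref{app:inv} shows that $k(\cdot,\cdot,y)$ depends on $y$ only through $a(\cdot,y)$, $\theta(\cdot,y)$, and $\sigma(\cdot,\cdot,y)$, and that the dependence on the last two is linear. The hypothesis of Theorem~\ref{thm:ls}(i) therefore holds in two cases that can be recognized in advance.

The first is an $n+1$ system, with $S$ the step functions on $I_1,\dots,I_n$. The second is a continuum in which $\lambda$ does not depend on $y$, while $\theta(z,y)$ and $\sigma(z,\eta,y)$ are polynomials in $y$ of degree at most $N_y$. Then $k$ is also a polynomial in $y$ of degree at most $N_y$, whatever the dependence of $W$ and $q$ on $y$. So the order reduction proposed in \cite[Sect. 3.4]{HumBek} is exact in this case. Table~\ref{tab:c} lists the numbers of unknowns that suffice by Theorem~\ref{thm:ls}.

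\begin{table}[htb]
\centering
\begin{tabular}{c|ccc}
Case & $n+1$ system & Continuum, Assumption~\ref{ass:y} & Exact order reduction\\ \hline
Unknowns & $O(n\log^2(1/\tau))$ & $O(\log^3(1/\tau))$ & $O((N_y+1)\log^2(1/\tau))$
\end{tabular}
\caption{Numbers of unknowns that suffice, under Assumption~\ref{ass:x}, for an $L^2$ gain error of at most $\tau$, as $\tau\to0$. The implied constants do not depend on $n$ or $N_y$.}
\label{tab:c}
\end{table}

\section{Conclusions and Future Work}\label{sec:conc}

We showed that analyticity of the parameters on polydisks does not guarantee convergence of the power series of backstepping kernels. On the other hand, uniform analyticity in the spatial variable on any ellipse around $[0,1]$ guarantees geometric convergence of an orthogonal polynomial series. In the variable in which the actuated speed is one, we determined the exact worst-case rate for every ellipse and every value of the index $\kappa$. A least-squares method attains this rate for $n+1$ systems and for continua that satisfy Assumption~\ref{ass:y}, and its residual bounds the gain error.

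Our results concern one actuated component. With several actuated components the kernels are defined piecewise \cite{HumBekNM}, and the corresponding rates remain to be found. The effects of quadrature and rounding errors on the least-squares method are another topic for further study.

\appendix

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Let $\omega=\beta(\alpha+4+2Q)$ and $w(s,\xi)=\exp(\beta|\xi|+\omega|s|)$. Let $X$ be the Banach space of bounded Borel functions on $\cO\times[0,1]$ that are holomorphic on $\cO$ for each $y$, with the norm $\|K\|=\sup|K|/w$. For $K\in X$, define $\bar K$ by \eqref{eq:Kbar} and $F$ by \eqref{eq:F}, and let $\mathcal AK$ be the integral term in \eqref{eq:Kint}.

These functions are well defined by \eqref{eq:inv}. The solution $Z$ of \eqref{eq:Z} is continuous in $(t,s,\xi)$ and holomorphic in $(s,\xi)$. It is Borel in $y$, being the limit of its Euler approximations. Integrals of bounded measurable families of holomorphic functions are holomorphic. Hence $\mathcal AK$ and $\theta(Z(1),y)$ belong to $X$.

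The functions $\partial_za$, $\theta$, $(1-a)W$, and $(1-a)\sigma$ are all bounded by $\beta$, and $0<a(0,y)<1$. Therefore
\begin{equation}
|\bar K|\le\|K\|\,\ee^{\omega|s|}\big(Q+\ee^{\beta|\xi|}-1\big)\le Q\|K\|w,\qquad|F|\le\beta(2+Q)\|K\|w.
\end{equation}
Since $|Z(t)|\le|\xi|+\alpha t|s|$, we also have
\[
w(\gamma(t))\le w(s,\xi)\,\ee^{-(\omega-\alpha\beta)t|s|}=w(s,\xi)\,\ee^{-2\beta(2+Q)t|s|}.
\]
Integration in $t$ gives $\|\mathcal AK\|\le\frac12\|K\|$. Thus \eqref{eq:Kint} has a unique solution in $X$, and $\|K\|\le2M$. It follows that $|k|\le2\beta w$ and $|\bar k|\le2MQw$. Both bounds are at most $C_0(r)$.

The same contraction estimate holds for bounded Borel functions on $\cP$, since the real paths in \eqref{eq:inv} stay in $\cT$. So the solution of \eqref{eq:k} is unique. It is real, and it is the restriction of the holomorphic solution just constructed.

To see that the solution is classical, note that the characteristic starting at $\gamma(\tau)$ is $t\mapsto\gamma(\tau+(1-\tau)t)$. Hence \eqref{eq:Kint} gives
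\[
K(\gamma(\tau),y)=-\theta(Z(1),y)+s\int_\tau^1F(\gamma(t),y)\,dt.
\]
Differentiation at $\tau=0$ yields the differential equation in \eqref{eq:K} for $s\ne0$, and then for $s=0$ by continuity. The initial condition follows from \eqref{eq:Kint} at $s=0$, and the equations for $\bar k$ follow from \eqref{eq:Kbar}. This proves (i).

For (ii), we integrate \eqref{eq:K} along $\gamma$ with an integrating factor. For real $y$, this gives
\begin{equation}\label{eq:rep}
K(s,\xi,y)=-\ee^{\Gamma(1)}\theta(Z(1),y)+s\int_0^1\ee^{\Gamma(t)}F_0(\gamma(t),y)\,dt,\qquad\Gamma(t)=s\int_0^t\partial_za(Z(\tau),y)\,d\tau.
\end{equation}
By \eqref{eq:F}, the function $F_0$ involves the solution only through $\bar K$ and through $K(\cdot,\cdot,\eta)$ for real $\eta$. So $F_0$ extends to a bounded holomorphic function on $\cO\times\cY$. On $\cO'\times\cY$, the solution $Z(t)$ is holomorphic in $(s,\xi,y)$, and we have $\gamma(t)\in\cO$ and $|\Gamma|\le Mr$. The right-hand side of \eqref{eq:rep}, multiplied by $1-a(\xi,y)$, is therefore the required extension of $k$. \qed

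\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

We use the known correspondence between orthogonal polynomials on a triangle and spherical harmonics \cite{Xu98}. For $w\in\mathbb C^3$ with $w_1^2+w_2^2+w_3^2=1$, set
\[
\xi=w_1^2,\qquad x-\xi=w_2^2,\qquad1-x=w_3^2,\qquad\tilde f(w)=f(x,\xi).
\]
Then $D=|w|^2-1$, so $\tilde f$ is defined and bounded by $C$ for $|w|^2<1+\eps$.

This map takes the real unit sphere onto $\cT$, and it takes surface measure to a multiple of the weight that defines $\Pi_j$. Polynomials of degree at most $j$ on $\cT$ correspond exactly to polynomials of degree at most $2j$ on the sphere that are even in each $w_i$. The spherical harmonic components of $\tilde f$ are even in each $w_i$, so those of odd degree vanish. It follows that $\Pi_jf$ corresponds to the component $\tilde f_{2j}$ of degree $2j$.

Fix a real unit vector $v$. Let $H(\varphi)$ be the mean of $\tilde f(v\cos\varphi+v'\sin\varphi)$ over the real unit vectors $v'\perp v$. By the addition formula for spherical harmonics,
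\begin{equation}\label{eq:add}
\tilde f_{2j}(v)=\frac{4j+1}2\int_0^\pi H(\varphi)L_{2j}(\cos\varphi)\sin\varphi\,d\varphi,
\end{equation}
where $L_{2j}$ is the Legendre polynomial with $L_{2j}(1)=1$. For complex $\varphi$,
\[
|v\cos\varphi+v'\sin\varphi|^2=|\cos\varphi|^2+|\sin\varphi|^2=\cosh(2\operatorname{Im}\varphi),
\]
and $1+\eps=\cosh\log\varrho(\eps)$. Thus $H$ is holomorphic and bounded by $C$ in the strip $|\operatorname{Im}\varphi|<\frac12\log\varrho(\eps)$. It is also even and $\pi$-periodic. Shifting the contour in the integrals for its Fourier coefficients gives
\[
H(\varphi)=\sum_{m\ge0}c_mT_{2m}(\cos\varphi),\qquad|c_m|\le2C\varrho(\eps)^{-m}.
\]
By orthogonality, the terms with $m<j$ do not contribute to \eqref{eq:add}. For real $\varphi$, the sum of the other terms has modulus at most $2C\varrho(\eps)^{-j}/(1-\varrho(\eps)^{-1})$. The Cauchy--Schwarz inequality gives $\frac12\int_{-1}^1|L_{2j}|\le(4j+1)^{-1/2}$, and \eqref{eq:Pij} follows. Hence $\sum_j\Pi_jf$ converges uniformly on $\cT$. Its sum is $f$, because polynomials are dense in the weighted $L^2$ space. \qed

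\begin{thebibliography}{99}

\bibitem{CorVaz13} J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping, SIAM J. Control Optim. 51 (2013) 2005--2035.

\bibitem{DiMVaz13} F. Di Meglio, R. Vazquez, M. Krstic, Stabilization of a system of $n+1$ coupled first-order hyperbolic linear PDEs with a single boundary input, IEEE Trans. Automat. Control 58 (2013) 3097--3111.

\bibitem{AllKrs} V. Alleaume, M. Krstic, Ensembles of hyperbolic PDEs: Stabilization by backstepping, arXiv:2307.13195.

\bibitem{HumBekLS} J.-P. Humaloja, N. Bekiaris-Liberis, Stabilization of a class of large-scale systems of linear hyperbolic PDEs via continuum approximation of exact backstepping kernels, arXiv:2403.19455.

\bibitem{HumBekNM} J.-P. Humaloja, N. Bekiaris-Liberis, Backstepping control of continua of linear hyperbolic PDEs and application to stabilization of large-scale $n+m$ coupled hyperbolic PDE systems, arXiv:2410.22067.

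\bibitem{AscAst18} P. Ascencio, A. Astolfi, T. Parisini, Backstepping PDE design: A convex optimization approach, IEEE Trans. Automat. Control 63 (2018) 1943--1958.

\bibitem{VazZha23} R. Vazquez, J. Zhang, J. Qi, M. Krstic, Kernel well-posedness and computation by power series in backstepping output feedback for radially-dependent reaction--diffusion PDEs on multidimensional balls, Systems Control Lett. 177 (2023) 105538.

\bibitem{VazChe23} R. Vazquez, G. Chen, J. Qiao, M. Krstic, The power series method to compute backstepping kernel gains: Theory and practice, in: Proc. IEEE Conference on Decision and Control, 2023.

\bibitem{LinVaz24} X. Lin, R. Vazquez, M. Krstic, Towards a MATLAB toolbox to compute backstepping kernels using the power series method, preprint, 2024.

\bibitem{HumBek} J.-P. Humaloja, N. Bekiaris-Liberis, On computation of approximate solutions to large-scale backstepping kernel equations via continuum approximation, arXiv:2406.13612.

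\bibitem{Wal85} W. Walter, An elementary proof of the Cauchy--Kowalevsky theorem, Amer. Math. Monthly 92 (1985) 115--126.

\bibitem{Sic62} J. Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc. 105 (1962) 322--357.

\bibitem{Bar88} M. Baran, Siciak's extremal function of convex sets in $\mathbb C^N$, Ann. Polon. Math. 48 (1988) 275--280.

\bibitem{Tre13} L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.

\bibitem{Wil74} D. R. Wilhelmsen, A Markov inequality in several dimensions, J. Approx. Theory 11 (1974) 216--220.

\bibitem{Xu98} Y. Xu, Orthogonal polynomials and cubature formulae on spheres and on simplices, Methods Appl. Anal. 5 (1998) 169--184.

\end{thebibliography}

\end{document}
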